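# When the Sequential Lagrangian of an Abstract Convex Program Has a Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential Lagrangian dual of a cone-convex program is defined through a lower limit. This paper determines the reflexive spaces $X$ and closed convex cones $S$ for which that lower limit can be made a pointwise limit, in every program with continuous data and finite value. This is possible exactly when $\dim X\le 1$, or $X$ is finite dimensional and all faces of $S$ are closed, or $S$ is a subspace, or $S\cap(-S)$ has finite codimension. In every other case there is a solvable program for which requiring a limit creates an infinite duality gap. The same classification holds for lower semicontinuity and for convexity of the limiting Lagrangian, with the dimension bound $1$ replaced by $0$ and $2$. In $\mathbb R^d$, convergence can always be arranged outside a set of $(d-1)$-dimensional Hausdorff measure zero. If $d\ge2$ and $S$ has a non-closed face, an exceptional set of dimension $d-1$ is unavoidable for some program.

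## 1 Introduction and Preliminaries

Consider the abstract convex program

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to}\quad g(x)\in -S .$$

Throughout, $X$ and $Z$ are real Banach spaces, $X$ is reflexive, and $S\subset Z$ is a closed convex cone. Both $f:X\to\mathbb R$ and $g:X\to Z$ are continuous, $f$ is convex and $g$ is $S$-convex. Write $[P]$ for the optimal value, $S^+$ for the cone of continuous linear functionals that are nonnegative on $S$, and $L(x,\lambda)=f(x)+\lambda g(x)$. A sequence $(\lambda_n)\subset S^+$ has the **limiting Lagrangian**

$$L^\infty(x)=\liminf_{n\to\infty}L(x,\lambda_n).$$

Dinh, Jeyakumar and Lee [8] proved, with no constraint qualification, that a finite value $[P]$ is the maximum of $\inf_X L^\infty$ over all such sequences. A Farkas lemma of the same form goes back to Gwinner [13].

It is natural to ask whether the lower limit in this theorem can be improved to a limit. A lower limit of convex functions need not be convex or lower semicontinuous (l.s.c.), so the inner problem of the dual need not be a convex problem. For linear programs there is no difficulty, since the asymptotic duality of Duffin [9] uses true limits. For convex programs, the literature contains modified limiting Lagrangians [2], sequential multiplier rules [17], asymptotic Farkas lemmas [7], limiting value formulas [12] and other duals for infinitely many constraints [14]. To our knowledge, none of this work decides whether the standard Lagrangians can be made to converge pointwise.

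The aim of this paper is to settle the question for every pair $(X,S)$ and for programs of finite value (Theorem 5.1). The Lagrangians can be made to converge to a proper l.s.c. convex function in three situations:

- $X$ is finite dimensional and all faces of $S$ are closed;
- $S$ is a subspace;
- $S\cap(-S)$ has finite codimension.

Outside these situations, lower semicontinuity fails for some program from dimension one on, convergence from dimension two on, and convexity from dimension three on. All three thresholds are exact. In the examples for convergence and convexity, the failure affects *every* sequence with a finite dual value, so neither subsequences nor averaging can repair it. We also find the worst-case dimension of the divergence set in $\mathbb R^d$, and show that in our planar example nets restore convergence only at the price of a non-Borel limit.

The positive results use a face attached to the program, an idea taken from the facial reduction of Borwein and Wolkowicz [3]. The examples force the multipliers to act as a summation method. They then use the argument behind Steinhaus's theorem that no regular matrix sums all sequences of zeros and ones (see [1]).

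We write $z\le z'$ when $z'-z\in S$. Thus $S$-convexity means that $g(tx+(1-t)x')\le tg(x)+(1-t)g(x')$ for $t\in[0,1]$. A **face** of $S$ is a convex cone $G$ with $0\in G\subset S$ such that $0\le s\le s'\in G$ implies $s\in G$. The smallest face containing $e\in S$ is

$$G(e)=\{s\in S: s\le te\text{ for some }t>0\}.$$

A sequence $(\lambda_n)\subset S^+$ is **dual feasible** if $\inf_XL^\infty>-\infty$, and **optimal** if $\inf_XL^\infty=[P]$. Limits may equal $+\infty$. Since $L^\infty\le f$ on the feasible set, we always have $\inf_XL^\infty\le[P]$. Hence optimality is preserved on passing to a subsequence, or to any sequence $\lambda_n'\in\operatorname{conv}\{\lambda_k:k\ge n\}$.

**Lemma 1.1** [8, Theorems 2.1 and 3.1] *If $[P]$ is finite, then an optimal sequence exists.*

**Lemma 1.2** [5, Lemma A1.1] *Let $h_n$ be measurable functions on a probability space with values in $[0,\infty)$. Then there are $h_n'\in\operatorname{conv}\{h_k:k\ge n\}$ that converge almost everywhere in $[0,\infty]$.*

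## 2 Faces and Convex Systems

This section collects the facts about faces that are needed later. The first lemma is only a tool, and no novelty is claimed for it. For the general theory of faces in infinite dimensions, see [6, 18].

**Lemma 2.1** *The following statements are equivalent:*

(i) *every face of $S$ is closed;*

(ii) *$S$ has no strictly increasing infinite sequence of faces.*

**Proof.** [(i)⇒(ii)] The union $G$ of faces $G_1\subset G_2\subset\cdots$ is a face, hence closed. By Baire's theorem, some $G_k$ contains a neighbourhood in $G$ of a point $s$. For $s'\in G$ and small $\epsilon>0$ we get $s+\epsilon s'\in G_k$, so $s'\in G_k$. Thus $G=G_k$.

[(ii)⇒(i)] Let $G$ be a face, and choose $e\in G$ with $G(e)$ maximal. For $s\in G$ we have $s\in G(e+s)=G(e)$, so $G=G(e)$. It suffices to find $M$ with $s\le M\|s\|e$ for all $s\in G$, because then $G=\{s\in S:s\le M\|s\|e\}$ is closed.

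If there is no such $M$, choose $s_k\in G$ with $\|s_k\|=2^{-k}$ and $s_k\not\le ke$. Put $z_r=\sum_k r^ks_k\in S$ for $1\le r<2$. The faces $G(z_r)$ increase with $r$. By (ii) there are $r<r'$ and $C>0$ with $z_{r'}\le Cz_r$. Choose $m$ with $C(r/r')^m\le\frac12$. Then

$$\sum_{k\ge m}r^ks_k\le (r/r')^m z_{r'}\le\tfrac12z_r .$$

Hence $z_r\le2\sum_{k<m}r^ks_k$, and so $z_r\in G$. There is then a single $t$ with $s_k\le z_r\le te$ for all $k$, a contradiction. □

A cone with a non-closed face can imitate, asymptotically, any countable system of convex inequalities.

**Lemma 2.2** *Suppose that $S$ has a non-closed face, and let $g_k:\mathbb R^d\to\mathbb R$, $k\ge1$, be convex. Then there are $s_k\in S$ and $\theta_k\in S^+$ such that $\sum_k\|s_k\|<\infty$, the series $g(x)=\sum_kg_k(x)s_k$ converges absolutely and defines a continuous $S$-convex mapping, and*

$$\theta_kg(x)-g_k(x)\to0\qquad\text{for all }x\in\mathbb R^d .$$

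**Proof.** By Lemma 2.1 there are faces $G_0\subsetneq G_1\subsetneq\cdots$. Let $m_k=1+\max\{|g_j(x)|:j\le k,\ \|x\|\le k\}$. Suppose that $s_j\in G_j$ and $\theta_j$ have been chosen for $j<k$. Take $s_k\in G_k\setminus G_{k-1}$, scaled so that

$$m_k\|s_k\|\le2^{-k},\qquad m_k\theta_j(s_k)\le2^{-k}\quad(j<k).$$

Since $s_k\notin G_{k-1}$, the vector $2^km_k\sum_{j<k}s_j-s_k$ is not in $S$. Separating it from $S$ and normalizing gives $\theta_k\in S^+$ with

$$\theta_k(s_k)=1,\qquad m_k\sum_{j<k}\theta_k(s_j)\le2^{-k}.$$

The series for $g$ converges absolutely and uniformly on bounded sets. So $g$ is continuous, and it is $S$-convex because $S$ is closed. For $\|x\|\le k$,

$$|\theta_kg(x)-g_k(x)|\le m_k\sum_{j<k}\theta_k(s_j)+\sum_{j>k}m_j\theta_k(s_j)\le2^{1-k}.\qquad\square$$

### The Face of a Program

Assume that $[P]$ is finite, and fix a feasible point $x_0$. The set $g(X)+S$ is convex and contains $S$. Define

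$$K=\mathbb R_+\,(g(X)+S),\qquad V=K\cap(-K),\qquad F=S\cap V,\qquad E=g^{-1}(V).$$

Then $K$ is a convex cone, $V$ is a subspace and $E$ contains the feasible set.

**Lemma 2.3** *Each of the following statements holds.*

(i) *If $z,z'\in K$ and $z+z'\in V$, then $z,z'\in V$. In particular, $F$ is a face of $S$.*

(ii) *$E$ is convex, and $tg(x)+(1-t)g(x')-g(tx+(1-t)x')\in F$ for $x,x'\in E$ and $t\in[0,1]$.*

(iii) *If $(\lambda_n)$ is dual feasible, then $(\lambda_n(z))$ is bounded below for each $z\in K$ and bounded for each $z\in V$.*

(iv) *For every closed ball $B\subset X$, the set $g(B)+S$ is closed and convex.*

**Proof.** For (i), note that $-z=z'-(z+z')\in K$. For (ii), the vector $tg(x)+(1-t)g(x')\in V$ is the sum of $g(tx+(1-t)x')\in K$ and an element of $S$, so (i) applies. Statement (iii) follows from $\liminf_n\lambda_ng(x)>-\infty$ and $\lambda_n\in S^+$.

In (iv), convexity follows from $S$-convexity. Let $z_i\to z$, where $g(x_i)\le z_i$ and $x_i\in B$. We may assume that $x_i\to x\in B$ weakly. For each $\lambda\in S^+$ the function $\lambda g$ is weakly l.s.c., so $\lambda g(x)\le\lambda(z)$. Hence $g(x)\le z$. □

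**Proposition 2.1** *Suppose that $[P]$ is finite and that $X$ or $Z$ is finite dimensional. Then there is an optimal sequence with $L(x,\lambda_n)\to+\infty$ for all $x\notin\operatorname{cl}E$.*

**Proof.** By Lemma 1.1 we may assume that $\operatorname{cl}E\ne X$. Let $B_n$ be the closed ball of radius $n$ about $x_0$, and put $K_n=n(g(B_n)+S)$. These closed convex sets contain $S$ and increase to $K$.

We first cover $g(X\setminus\operatorname{cl}E)$ by nonempty compact convex sets $U_1,U_2,\ldots\subset K\setminus V$. If $\dim X<\infty$, cover $X\setminus\operatorname{cl}E$ by countably many closed balls $B$ that miss $E$, and take the sets $\operatorname{cl}\operatorname{conv}g(B)$. Each is compact and lies in $g(B)+S$, which misses $V$, by Lemma 2.3(iv) and (i). If $\dim Z<\infty$, cover $Z\setminus V$ by countably many closed balls that miss $V$, and take their nonempty intersections with the sets $K_n$.

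The closed convex set $U_j+n^3K_n$ does not contain $0$. So there is a continuous linear functional $\theta_{jn}$ with

$$\min\theta_{jn}(U_j)+n^3\inf\theta_{jn}(K_n)>0 .$$

Since $S\subset K_n$, we have $\theta_{jn}\in S^+$ and $\min\theta_{jn}(U_j)>0$. Normalize this minimum to be $n$. Then $\theta_{jn}\ge-n^{-2}$ on $K_n$.

The functional $\mu_n=\sum_{j\le n}\theta_{jn}$ is at least $-1/n$ on $K_n$, and at least $n-1/n$ on $U_j\cap K_n$ for $j\le n$. Thus $\liminf_n\mu_ng(x)\ge0$ for all $x$, and $\mu_ng(x)\to+\infty$ for $x\notin\operatorname{cl}E$. Adding $(\mu_n)$ to the sequence of Lemma 1.1 proves the result. □

## 3 Convergent Lagrangians

We now prove the positive results. The symbol $\mathcal H^{d-1}$ denotes $(d-1)$-dimensional Hausdorff measure.

**Theorem 3.1** *Let $X=\mathbb R^d$, $d\ge1$, and let $[P]$ be finite.*

(i) *There is an optimal sequence for which $\lim_nL(x,\lambda_n)$ exists for $\mathcal H^{d-1}$-almost every $x$. In particular, if $d=1$ the limit exists for every $x$.*

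(ii) *If the face $F$ is closed, there is an optimal sequence for which $L(\cdot,\lambda_n)$ converges pointwise on $X$ to a proper l.s.c. convex function with domain $E$.*

(iii) *If $d\le2$, there is an optimal sequence for which $L^\infty$ is convex.*

**Proof.** Start with the sequence of Proposition 2.1 and put $h_n=\lambda_ng$. These convex functions are pointwise bounded on $E$, by Lemma 2.3(iii). A pointwise bounded sequence of convex functions on a relatively open convex set has a subsequence that converges uniformly on compact subsets [16, Theorem 10.9]. We may therefore assume that

$$h_n\text{ converges uniformly on compact subsets of }\operatorname{ri}E,\qquad h_n\to+\infty\text{ off }\operatorname{cl}E. \tag{1}$$

(i) On the remaining set $\Gamma=\operatorname{cl}E\setminus\operatorname{ri}E$, the measure $\mathcal H^{d-1}$ is $\sigma$-finite. So it is either zero or has the same null sets as a probability measure on $\Gamma$. In the second case apply Lemma 1.2 to $h_n-\inf_kh_k$, where the infimum is finite by Lemma 2.3(iii). The corresponding convex combinations of the multipliers are optimal and retain (1). For $d=1$, recall that $\mathcal H^0$ is counting measure.

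(ii) There is a constant $C$ such that

$$0\le\lambda_n(s)\le C\|s\|\qquad(s\in F,\ n\ge1). \tag{2}$$

Otherwise we could choose $s_j\in F$ and $n_j$ with $\|s_j\|\le2^{-j}$ and $\lambda_{n_j}(s_j)\ge j$. Then $s=\sum_js_j\in F$ would satisfy $\lambda_{n_j}(s)\ge j$, contrary to Lemma 2.3(iii).

Fix $a\in\operatorname{ri}E$. For $x\in\operatorname{cl}E$ and $0<t\le1$, the point $x_t=x+t(a-x)$ lies in $\operatorname{ri}E$. For $0<t\le\frac12$ put

$$\Delta_t(x)=g(x)-2g(x_t)+g(x_{2t}).$$

By Lemma 2.3(ii), $\Delta_t(x)\in F$ for $x\in E$. Since $g$ is continuous and $F$ is closed, the same holds for $x\in\operatorname{cl}E$. For such $x$ we get $g(x)=\Delta_t(x)+2g(x_t)-g(x_{2t})\in V$. Thus $E$ is closed.

Let $Y\subset E$ be compact. By (2),

$$|h_n(x)-2h_n(x_t)+h_n(x_{2t})|\le C\max_{Y}\|\Delta_t\|\qquad(x\in Y,\ n\ge1).$$

The right side tends to $0$ with $t$. For fixed $t$, the sequence $2h_n(x_t)-h_n(x_{2t})$ converges uniformly in $x\in Y$, by (1). Hence $(h_n)$ is uniformly Cauchy on $Y$. Its limit is therefore finite, convex and continuous on the closed set $E$, and equals $+\infty$ elsewhere.

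(iii) Given any line, some subsequence of $(h_n)$ has a limit at each of its points. Indeed, on the line the functions $\arctan h_n$ are uniformly bounded and have variation at most $2\pi$, so Helly's selection theorem applies. If $E$ lies in a line, this and (1) give a limit everywhere, and that limit is convex.

Otherwise $d=2$ and $E$ has interior points. The boundary of $\operatorname{cl}E$ has $\sigma$-finite length, so only countably many lines contain a nondegenerate boundary segment. By a diagonal argument we may assume that the limit exists on all these lines.

Let $z=(1-t)x+tx'$ with $x\ne x'$ and $0<t<1$. By (1), it is enough to check the convexity inequality when $x,x'\in\operatorname{cl}E$. If $z$ is a boundary point, then $[x,x']$ is a boundary segment. The limit then exists at all three points, and the inequality follows.

If $z$ is an interior point, so are $p=(x+z)/2$ and $p'=(x'+z)/2$, and finite limits exist at $z,p,p'$. Therefore $2L^\infty(p)\le L^\infty(x)+L^\infty(z)$, and likewise for $p'$. It follows that

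$$L^\infty(z)\le(1-t)L^\infty(p)+tL^\infty(p')\le\tfrac12\big[(1-t)L^\infty(x)+tL^\infty(x')\big]+\tfrac12L^\infty(z),$$

which gives the required inequality. □

The next result allows $X$ to be infinite dimensional. Put $N=S\cap(-S)$.

**Theorem 3.2** *Let $[P]$ be finite. Suppose that $N$ has finite codimension in $Z$, or $S$ is a subspace, or $g$ is affine. Then there is an optimal sequence for which $L(\cdot,\lambda_n)$ converges pointwise to a proper l.s.c. convex function.*

**Proof.** Suppose that $N$ has finite codimension. Every element of $S^+$ vanishes on $N$, and the image of $S$ in $Z/N$ is closed. Passing to the quotient, we may assume that $\dim Z<\infty$. Then $V$ and $E$ are closed. Take the sequence of Proposition 2.1. By Lemma 2.3(iii), a subsequence converges on $V$ to a linear functional $\ell$. The Lagrangians then converge to $f+\ell\circ g$ on $E$ and to $+\infty$ elsewhere.

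In the other two cases $\lambda g$ is affine for each $\lambda\in S^+$. For an optimal sequence write $\lambda_ng(x)=\lambda_ng(x_0)+\xi_n(x-x_0)$, with $\xi_n$ in the dual space $X'$. The numbers $\lambda_ng(x_0)$ are bounded, so $(\xi_n)$ is pointwise bounded below. By linearity and the uniform boundedness principle, it is bounded in norm. By reflexivity there is a subsequence along which $\lambda_ng(x_0)$ converges and $\xi_n$ converges weakly. □

The affine case is the familiar one from linear programming (compare [9]). It shows that the constraint mappings in the next section have to be nonlinear.

## 4 Divergent Lagrangians

This section constructs the examples. They rest on the classical gliding hump argument used for Steinhaus's theorem.

**Lemma 4.1** *Let $(c_{nk})_k\in\ell_1$ for each $n$. Suppose that, as $n\to\infty$, $c_{nk}\to0$ for each $k$ and $\sum_kc_{nk}\to\sigma\in\mathbb R$. Then there is $y\in\{0,1\}^{\mathbb N}$ such that both $0$ and $\sigma$ are cluster points of $\sum_kc_{nk}y_k$.*

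**Proof.** Put $n_0=k_0=0$. Choose alternately $n_j>n_{j-1}$ and $k_j>k_{j-1}$ so that $\sum_{k\le k_{j-1}}|c_{n_jk}|<1/j$ and $\sum_{k>k_j}|c_{n_jk}|<1/j$. Let $y_k=1$ exactly when $k_{j-1}<k\le k_j$ for an even $j$. Then $\sum_kc_{n_jk}y_k$ tends to $\sigma$ along even $j$ and to $0$ along odd $j$. □

### Finitely Many Variables

**Theorem 4.1** *Suppose that $S$ has a non-closed face, and let $X=\mathbb R^d$. In each case below there is a program (P), with linear objective and attained value $0$, that has the stated property.*

(i) *If $d\ge1$: $L^\infty$ is not l.s.c. for any optimal sequence.*

(ii) *If $d\ge2$: for every dual feasible sequence, the feasible points $x$ with*

$$\limsup_{n}L(x,\lambda_n)-\liminf_{n}L(x,\lambda_n)\ge1$$

*form a set of Hausdorff dimension at least $d-1$.*

(iii) *If $d\ge3$: $L^\infty$ is not convex, or even quasiconvex, for any dual feasible sequence.*

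**Proof.** We construct one program in $\mathbb R^3$ and restrict it to a plane and to a line. Higher dimensions are obtained by adding variables on which the data do not depend.

*The construction.* For $k\ge1$ and $i\in\{0,1\}$ let

$$T_k^i=\bigcup_{0\le j<4^{k^2-1}}\big[(4j+2i)4^{-k^2},\ (4j+2i+1)4^{-k^2}\big]\subset[0,1].$$

The compact sets $T_k^0$ and $T_k^1$ are at distance $4^{-k^2}$. For $y\in\{0,1\}^{\mathbb N}$ put $T_y=\bigcap_kT_k^{y_k}$. This set contains every number in $[0,1]$ with a base-4 expansion whose digit in position $k^2$ is $2y_k$ for all $k$.

Choose the other digits independently and uniformly. The resulting probability measure on $T_y$ gives each interval of length $4^{-m}$ mass at most $3\cdot4^{-m+\sqrt m}$. By the mass distribution principle [10], $T_y$ has Hausdorff dimension $1$. Taking the product with Lebesgue measure on a cube shows likewise that $T_y\times\mathbb R^{d-2}$ has dimension $d-1$ for $d\ge2$.

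Let $q(u)=2+2u-u^2$, so that $q\ge2$ on $[0,1]$. Define

$$b_k^i(u,v)=16^{k^2}\max_{t\in T_k^i}\big[v-2-2(1-t)u-t^2\big]=16^{k^2}\big[v-q(u)-\operatorname{dist}(u,T_k^i)^2\big].$$

For $x=(u,v,w)$ put

$$\phi_k(x)=\max\{0,\ w+b_k^1(u,v),\ 1-w+b_k^0(u,v)\},\qquad g_k(x)=\phi_k(x)-v-\frac uk .$$

The first formula for $b_k^i$ shows that these functions are convex, and that

$$\phi_k(u,v,1)=0\qquad(u\ge0,\ v\le1). \tag{3}$$

For $t\in T_y$, the second formula gives $b_k^{y_k}(t,q(t))=0$ and $b_k^{1-y_k}(t,q(t))\le-1$. Hence

$$\phi_k(t,q(t),w)=wy_k+(1-w)(1-y_k)\qquad(t\in T_y,\ 0\le w\le1). \tag{4}$$

Let $g=\sum_kg_ks_k$ be given by Lemma 2.2, and let $f(x)=v$. If $x$ is feasible, then $\theta_kg(x)\le0$ for all $k$, so $-v\le\limsup_kg_k(x)\le0$. Conversely, $x$ is feasible whenever all $g_k(x)\le0$. This is the case at the points $(u,0,1)$ with $u\ge0$, and at the points in (4).

Thus the minimum is $0$. It is also $0$ on the plane $w=1$, and on each line $\{(u,v,1):v\in\mathbb R\}$ with $u\ge0$.

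For $(\lambda_n)\subset S^+$ put $c_{nk}=\lambda_n(s_k)\ge0$, $\sigma_n=\sum_kc_{nk}$ and $\tau_n=\sum_kc_{nk}/k$. Then

$$L(x,\lambda_n)=(1-\sigma_n)v-\tau_nu+\sum_kc_{nk}\phi_k(x). \tag{5}$$

*Proof of (ii) and (iii).* Suppose that $L^\infty$ is bounded below on the plane $w=1$. By (3) and (5):

- the points $(u,0,1)$ with $u\to+\infty$ give $\tau_n\to0$, and so $c_{nk}\le k\tau_n\to0$ for each $k$;
- the points $(0,v,1)$ with $v\to-\infty$ give $\liminf_n\sigma_n\ge1$;
- the point $(0,1,1)$ gives $\sigma:=\limsup_n\sigma_n<\infty$.

Apply Lemma 4.1 to a subsequence along which $\sigma_n\to\sigma$, and let $y$ be the sequence obtained. Put $\rho_n=\sum_kc_{nk}y_k$. Fix any $t\in T_y$, and write $x(w)=(t,q(t),w)$ and $\kappa=(1-\sigma)q(t)$. By (4) and (5), for $0\le w\le1$,

$$L(x(w),\lambda_n)=(1-\sigma_n)q(t)-\tau_nt+w\rho_n+(1-w)(\sigma_n-\rho_n).$$

This sequence has the cluster points $\kappa+w\sigma$ and $\kappa+(1-w)\sigma$.

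For $w=1$ these differ by $\sigma\ge1$. This holds for every $t\in T_y$. So, for the planar program with $d-2$ variables added, the set in (ii) has a coordinate projection that contains $T_y\times\mathbb R^{d-2}$. This proves (ii).

The same cluster points show that $L^\infty(x(0))\le\kappa$ and $L^\infty(x(1))\le\kappa$. On the other hand,

$$L^\infty(x(\tfrac12))=\liminf_n\big[q(t)-(q(t)-\tfrac12)\sigma_n\big]=\kappa+\tfrac\sigma2 .$$

This proves (iii).

*Proof of (i).* Fix $t\in\bigcap_kT_k^1$, so that $t\ge\frac12$, and restrict the program to the line $\{(t,v,1):v\in\mathbb R\}$. On this line

$$\phi_k=\max\{0,\ 1+16^{k^2}(v-q(t))\}.$$

Let $(\lambda_n)$ be optimal, so that $L^\infty\ge0$ on the line. By (3) and (5), the point $v=0$ gives $\tau_n\to0$, and then the points $v=\pm1$ give $\sigma_n\to1$. If $v<q(t)$, only finitely many $\phi_k$ are nonzero, and so $L^\infty=0$. If $v=q(t)$, all $\phi_k$ equal $1$, and so $L^\infty=1$. Hence $L^\infty$ is not l.s.c. □

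Part (ii) shows that $\mathcal H^{d-1}$ in Theorem 3.1(i) cannot be replaced by $\mathcal H^r$ for any $r<d-1$.

By Tychonoff's theorem, every optimal sequence has a subnet along which the Lagrangians converge pointwise. In the planar example such limits are necessarily pathological.

**Proposition 4.1** *For the planar program constructed in Theorem 4.1(ii), let $(\lambda_i)\subset S^+$ be a net such that $L(\cdot,\lambda_i)$ converges pointwise to a function $\Lambda$ that is bounded below. Then $\Lambda$ is not a Borel function.*

**Proof.** As above, $\tau_i\to0$ and $\sigma_i\to\sigma\in[1,\infty)$. The point $t(y)=\sum_k2y_k4^{-k^2}$ lies in $T_y$ and depends continuously on $y\in\{0,1\}^{\mathbb N}$. By (4) and (5), the limit

$$m(y):=\lim_i\sum_kc_{ik}y_k=\Lambda\big(t(y),q(t(y))\big)-(1-\sigma)q(t(y))$$

exists for every $y$. It defines a finitely additive measure on $\mathbb N$ that has total mass $\sigma$ and vanishes on finite sets. It is classical that such a measure is not a Borel function of $y$ (see [4]), and we recall the argument.

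A Borel subset of $\{0,1\}^{\mathbb N}$ that is invariant under finite changes of coordinates is meagre or comeagre [15, Theorem 8.47]. So if $m$ were Borel, it would equal a constant $c$ on a comeagre set $W$. For $r=2,3$ and $j\le r$, the map $\omega\mapsto\mathbf 1_{\{k:\omega_k=j\}}$ from $\{1,\dots,r\}^{\mathbb N}$ to $\{0,1\}^{\mathbb N}$ is continuous and open. The preimages of $W$ are therefore comeagre, and $\mathbb N$ splits into $r$ sets whose indicators lie in $W$. This gives $2c=\sigma=3c$, which is impossible. Hence neither $m$ nor $\Lambda$ is Borel. □

### Infinitely Many Variables

When $X$ is infinite dimensional, closedness of the faces is no longer enough.

**Theorem 4.2** *Suppose that $\dim X=\infty$, that $S$ is not a subspace, and that $N=S\cap(-S)$ has infinite codimension. Then there is a program (P), with linear objective and attained value $0$, with the following property. For every dual feasible sequence, $L(x,\lambda_n)$ has no limit at some point $x$, and $L^\infty$ is neither quasiconvex nor l.s.c.*

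**Proof.** Choose $s\in S\setminus N$ and a separable closed subspace $Z_0\ni s$ whose image in $Z/N$ is infinite dimensional. By separation and the Lindelöf property, there are $\theta_j\in S^+$, $j\ge1$, of norm at most $1$ such that each $z\in Z_0\setminus S$ has $\theta_j(z)<0$ for some $j$. Put $\mu=\sum_j2^{-j}\theta_j$. Then

$$z\in Z_0\cap(-S),\quad\mu(z)\ge0\quad\Longrightarrow\quad z\in N, \tag{6}$$

because all $\theta_j(z)$ must vanish. In particular $\mu(s)>0$.

Every infinite-dimensional normed space has an infinite biorthogonal system. Applying this to the image of $Z_0\cap\ker\mu$ in $Z/N$, we get unit vectors $z_k\in Z_0\cap\ker\mu$ and functionals $\zeta_k\in Z'$, vanishing on $N$, with $\zeta_j(z_k)=\delta_{jk}$.

In $X$ take vectors $a,b,e_1,e_2,\ldots$ with biorthogonal functionals $u,v,\xi_1,\xi_2,\ldots\in X'$, scaled so that $\|e_k\|=2^{-k}$. Define the closed convex cone

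$$Q=\{x:\xi_k(x)\le v(x)+u(x)/k\ \text{ for all }k\},$$

and put

$$f(x)=v(x),\qquad g(x)=\operatorname{dist}(x,Q)\,s-\sum_k\frac{\xi_k(x)}{2^k\|\xi_k\|}\,z_k .$$

The mapping $g$ is continuous and $S$-convex, with values in $Z_0$.

Let $x$ be feasible. Since $\mu g(x)=\operatorname{dist}(x,Q)\mu(s)\ge0$, (6) gives $g(x)\in N$. Applying $\mu$ and then $\zeta_k$, we find that $x\in Q$ and $\xi_k(x)=0$ for all $k$. Hence $v(x)\ge0$. As $0$ is feasible, the minimum is $0$.

Let $(\lambda_n)$ be dual feasible, and put $c_{nk}=\lambda_n(z_k)/(2^k\|\xi_k\|)$. Each row is in $\ell_1$, since $\|\xi_k\|\ge1$. On $Q$,

$$L(x,\lambda_n)=v(x)-\sum_kc_{nk}\xi_k(x).$$

So $L^\infty$ is positively homogeneous and bounded below on $Q$, and hence nonnegative there.

For $y\in\ell_\infty$ put $e(y)=\sum_ky_ke_k$. If $\gamma>\limsup_ky_k$, then $ra+\gamma b+e(y)\in Q$ for large $r$. Consequently

$$\limsup_n\sum_kc_{nk}y_k\le\limsup_ky_k\qquad(y\in\ell_\infty).$$

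Applying this to the unit sequences, to $\mathbf 1=(1,1,\ldots)$ and to their negatives gives $c_{nk}\to0$ and $\sum_kc_{nk}\to1$.

Take $y$ from Lemma 4.1. The points $x=b+e(y)$ and $x'=b+e(\mathbf 1-y)$ lie in $Q$. At each of them the Lagrangians have the cluster points $0$ and $1$. So the limit fails to exist there, and $L^\infty(x)=L^\infty(x')=0$. At their midpoint $b+\frac12e(\mathbf 1)$ we have $L^\infty=\frac12$, so $L^\infty$ is not quasiconvex.

Finally, $L^\infty=0$ at the points $b+\sum_{k>j}e_k$. These converge to $b$, while $L^\infty(b)=1$. □

## 5 Characterization

The preceding results combine to give the main theorem. For $j=1,2,3$, say that the pair $(X,S)$ has **property $(L_j)$** if every program (P) on $X$ with cone $S$ and finite value has an optimal sequence such that, respectively:

$(L_1)$ $L^\infty$ is l.s.c.;

$(L_2)$ $\lim_nL(x,\lambda_n)$ exists in $\mathbb R\cup\{+\infty\}$ for every $x\in X$;

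$(L_3)$ $L^\infty$ is convex.

**Theorem 5.1** *Let $X$ be a reflexive Banach space, let $S$ be a closed convex cone in a Banach space $Z$, and let $j\in\{1,2,3\}$. Then $(X,S)$ has property $(L_j)$ if and only if at least one of the following conditions holds:*

(a) *$\dim X<j$;*

(b) *$\dim X<\infty$ and every face of $S$ is closed;*

(c) *$S$ is a subspace, or $S\cap(-S)$ has finite codimension in $Z$.*

*Under (b) or (c), each program with finite value has one optimal sequence with all three properties. If $j\in\{2,3\}$ and $(L_j)$ fails, there is a program with attained value $0$ such that $\inf_XL^\infty=-\infty$ for every sequence with the property in $(L_j)$.*

**Proof.** *Sufficiency.* The case $X=\{0\}$ is trivial. Otherwise use Theorem 3.1(i) and (iii) under (a), Theorem 3.1(ii) under (b), and Theorem 3.2 under (c).

*Necessity.* Suppose that (a), (b) and (c) all fail. If $\dim X<\infty$, then $\dim X\ge j$ and $S$ has a non-closed face, so Theorem 4.1 applies. If $\dim X=\infty$, Theorem 4.2 applies. For $j=2,3$ these theorems cover all dual feasible sequences, which gives the last assertion. □

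The statements about $(L_1)$ and $(L_3)$ concern the lower limit used in [8]. The upper limit of the Lagrangians is always convex and yields the same dual value. Property $(L_2)$ says that the two can be made to agree.

The following examples illustrate the conditions. All programs are assumed to have finite value.

**Example 5.1** (Semidefinite constraints). The cone of positive semidefinite $n\times n$ matrices satisfies (c). So the sequential semidefinite duality theorem of [8, Theorem 3.3] holds with a true limit.

For the cone of positive operators on an infinite-dimensional Hilbert space, a strictly increasing sequence of orthogonal projections generates strictly increasing faces. By Lemma 2.1 and Theorem 5.1, convergence then fails for some $S$-convex constraint in two variables.

**Example 5.2** (Semi-infinite programs). Let $X=\mathbb R^d$ and $T=[0,1]^p$. Let $Z$ be a Banach space continuously included in $C(T)$, and let $S$ be its cone of nonnegative functions. The constraint reads $g(x)(t)\le0$ for all $t\in T$.

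Suppose that every function in $Z$ extends real analytically to a neighbourhood of $T$. The ring of germs of real analytic functions along $T$ is Noetherian, by a theorem of Frisch [11]. So in any sequence $(s_k)\subset S$, some term has the form $s_k=\sum_{j<k}a_js_j$ with the $a_j$ bounded on $T$. This term lies in $G(\sum_{j<k}s_j)$, and so no sequence of faces increases strictly. Hence (b) holds, and all three properties hold for every $d$.

If instead $Z=C^r(T)$ with $0\le r<\infty$, take nonzero nonnegative bump functions $s_k$ with disjoint supports. The faces $G(s_1+\cdots+s_k)$ increase strictly. Thus $(L_j)$ holds only when $d<j$, however large $r$ is.

**Example 5.3** (One inequality and a linear equation). Let $Z=\mathbb R\times\ell_2$ and $S=\mathbb R_+\times\{0\}$. The only faces are $\{0\}$ and $S$, but (c) fails. So each property $(L_j)$ holds exactly when $X$ is finite dimensional. The same conclusion holds for the Lorentz cone $\{(t,z):t\ge\|z\|\}$ in $Z$, whose faces are $\{0\}$, the boundary rays and the cone itself.
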